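# Exponential Lower Bounds and the Optimal Dependence on the Norm for Online Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online sparse linear regression (OSLR), a learner reads $b$ of $d$ attributes before predicting and $b_0$ more afterwards, and competes with $b$-sparse linear predictors. Let $B$ be the product of the norm bounds on the instances and on the competitor. When all attributes are visible, the regret is logarithmic in both $B$ and $N=\binom db$. We prove that under limited observation it must be polynomial in one of the two. For $b_0\le1$, every algorithm, whatever its running time, has regret $\Omega(\min\{T,\,B^{2-\varepsilon}/\mathrm{poly}(d),\,N^{c}\})$ on noiseless i.i.d. data, where $c=c(\varepsilon)>0$. A superpolynomial bound persists up to $b_0=b/3$. We also give an algorithm with regret $\tilde O(\mathrm{poly}(d)(\sqrt T+B^2))$, so the exponent 2 is optimal.

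## 1 Introduction

In many prediction tasks each attribute has a cost, such as a laboratory test or an expensive computation, and only a few can be obtained per instance [8]. Kale [15] posed OSLR as a model of this situation. In round $t$ the learner reads at most $b$ attributes of $\mathbf x_t\in\mathbb R^d$ and predicts $\hat y_t$. It then receives $y_t$ and, in $(d,b,b_0)$-OSLR, may read $b_0$ further attributes. Its regret is

$$
\mathrm{Reg}(\mathbf w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\langle\mathbf w,\mathbf x_t\rangle-y_t)^2,\qquad
\mathbf w\in\mathcal W_b=\{\mathbf w:\|\mathbf w\|_0\le b,\ \|\mathbf w\|_2\le U\}.
$$

We assume $\|\mathbf x_t\|_2\le X$ and $|y_t|\le1$, and write $B=UX$ and $N=\binom db$.

Foster, Kale and Karloff [10] showed that no polynomial-time algorithm has regret $\mathrm{poly}(d)T^{1-\Omega(1)}$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Efficient algorithms therefore rely on regularity assumptions [13, 16, 17].

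Cao, Li, Liang, Xu and Zhang [7] asked for the information theoretic complexity of the problem without such assumptions. They proved a lower bound of $\Omega(\sqrt{dT/(b(b+b_0))})$. Their upper bounds are $O(B^2\frac d{b_0}\sqrt{T\ln N})$ for $b_0\ge2$ and $\mathrm{poly}(B)\sqrt{NT}\ln T$ for $b_0\le1$.

These results leave an exponential gap. With all attributes visible, regret $O(b\ln(dBT))$ is attainable (see [11]). Under limited observation, every known assumption-free bound pays a power of $B$ or a power of $N$. Since the square loss involves only pairs of attributes, one might expect both costs to be avoidable.

To our knowledge, no unconditional lower bound for OSLR is superpolynomial in $d$. The closest results concern other models: arbitrary observation maps [14], a single observed attribute or non-square losses [6, 8], and combinatorial bandits with non-polynomial rewards [12].

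### 1.1 Main Results

We show that one of the two costs must be paid. Table 1 summarizes the bounds.

- **An exponential lower bound (Theorem 1).** No algorithm has regret $\mathrm{poly}(d,\ln B)\,T^{1-\Omega(1)}$. This holds with unlimited computation, on noiseless i.i.d. data, and with up to $b/3$ additional attributes.
- **Exhaustive search is necessary (Theorem 2).** For noiseless data, $b_0=0$ and unrestricted $B$, the long-run minimax regret lies between $\Omega(N)$ and $O(bN)$. One additional attribute lowers our lower bound by only a factor $bd$.
- **The optimal exponent of the norm (Theorem 3, Corollary 1).** For $b_0\le1$ and $B$ up to $N^{\Omega(1)}$, the minimax regret is $\min\{T,\sqrt T+B^2\}$ up to factors $\mathrm{poly}(d)B^\varepsilon\ln(BT)$.

**Table 1.** Regret bounds. Here $C$ is absolute and $c>0$ depends on $\varepsilon$. Theorem 1 gives the conditions on $d$ and $b$.

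| Case | Upper bound | Lower bound |
|---|---|---|
| $b_0\ge2$ [7] | $O(B^2\frac d{b_0}\sqrt{T\ln N})$ | $\Omega(\sqrt{dT/(b(b+b_0))})$ |
| $b_0\le1$ [7] | $\mathrm{poly}(B)\sqrt{NT}\ln T$ | $\Omega(\sqrt{dT}/b)$ |
| $b_0\le1$ (here) | $\tilde O(d^3\sqrt T+d^6B^2)$ | $\Omega(\min\{T,(B/d^C)^{2-\varepsilon},N^{c}\})$ |
| $b_0\le b/3$ (here) | $\tilde O(d^3\sqrt T+d^6B^2)$ | $\Omega(\min\{T,(B/d^C)^{2-\varepsilon},2^{c\sqrt b}\})$ |
| $b_0=0$, noiseless, unrestricted $B$ (here) | $O(bN)$ | $\Omega(\min\{T,N\})$ |

### 1.2 Technical Challenges

A hidden linear relation is visible in the covariance matrix, which has only $O(d^2)$ entries. To hide it we use $\alpha$-stable noise with $\alpha<2$. The law of a linear measurement is then determined by an $L_\alpha$ seminorm, which is far less rigid than a quadratic form. We construct a seminorm that vanishes at one hidden candidate and is *exactly constant* on all but an exponentially small fraction of the others.

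This defeats a learner who evaluates one candidate per round. A real learner sees individual attributes, and could remove heavy tails by dividing one measurement by another. We therefore add a Gaussian mask under which any $b+b_0$ attributes reveal essentially one evaluation. The mask must be well conditioned on every set of attributes, or it would itself force $B$ to be exponential.

The masks borrow from secret sharing [22], private simultaneous messages [9], distance amplification for codes [2], and the quadratic consistency test used in probabilistically checkable proofs [4].

## 2 Problem Setting

Throughout, $1\le b<d$ and $B\ge1$. Rescaling shows that only the product $B=UX$ matters. An algorithm may be randomized, may choose attributes one at a time based on everything seen so far, and may predict any real number. We may assume that it predicts in $[-1,1]$ and reads no attribute twice in a round. The minimax regret is

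$$
R_T^*=\inf_{\text{algorithms}}\ \sup_{(\mathbf x_t,y_t)_{t\le T}}\ \max_{\mathbf w\in\mathcal W_b}\mathbb E[\mathrm{Reg}(\mathbf w)].
$$

A distribution of examples is *noiseless* if it respects the norm bounds and $y=\langle\mathbf w^*,\mathbf x\rangle$ almost surely for some $\mathbf w^*\in\mathcal W_b$. In that case $\mathrm{Reg}(\mathbf w^*)$ is the learner's total loss. Regret at least 1 can always be forced: take $\mathbf x=X\mathbf e_1$ and let $y$ be a fixed unknown sign.

For $a\in[4]^n$, let $\phi(a)\in\{0,1\}^{[n]\times[4]}$ be its one-hot encoding. Let $u(a,a')$ be the fraction of positions where $a$ and $a'$ agree.

We write $S_\alpha$ for the law with characteristic function $e^{-|\omega|^\alpha}$, and use two standard facts [21]. First, $S_\alpha$ is a scale mixture of centered Gaussians. Second, for every finite measure $\mathsf Q$ with bounded support, $\mathbf v\mapsto\exp(-\int|\langle\mathbf v,\mathbf p\rangle|^\alpha\,\mathsf Q(d\mathbf p))$ is a characteristic function.

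## 3 Lower Bound on the Minimax Regret

**Theorem 1.** *There is an absolute constant $C$ such that for every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that either*

*(a) $d\ge b/c$, $\ b_0+1\le cb$ and $N_1=N^{c/(b_0+1)}$, or*

*(b) $d\ge b^2$, $\ b_0\le b/3$ and $N_1=2^{c\sqrt b}$.*

*Then for every $T$, $B$ and algorithm for $(d,b,b_0)$-OSLR, there is a noiseless distribution on whose i.i.d. samples*

$$
\mathbb E[\mathrm{Reg}(\mathbf w^*)]\ge\frac18\min\left\{T,\ (B/d^C)^{2-\varepsilon},\ cN_1\right\}.
$$

Taking $B=d^CN_1$ gives $\ln B=O(b\ln d)$, and the regret stays linear for $cN_1$ rounds. This rules out regret $\mathrm{poly}(d,\ln B)T^{1-\Omega(1)}$. The rest of this section proves the theorem, with $\alpha=2-\varepsilon$.

### Step 1: Constructing Noise That Vanishes at a Hidden Point

**Lemma 1.** *There is $\delta=\delta(\varepsilon)\in(0,1/4)$ such that for all $n$ and $a^*\in[4]^n$, some random vector $\boldsymbol\theta\in\mathbb R^{4n}$ satisfies:*

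1. *$\langle\boldsymbol\theta,\phi(a^*)\rangle=0$ almost surely;*
2. *$\langle\boldsymbol\theta,\phi(a)\rangle\sim S_\alpha$ whenever $|u(a,a^*)-\frac14|\le\delta$;*
3. *$\mathbb E\min\{1,\|\boldsymbol\theta\|_\infty^2/r^2\}\le28nr^{-\alpha}$ for all $r>0$.*

*Proof.* Let $I=[\frac14-\delta,\frac14+\delta]$ and $h(u)=u(1-u)^{\alpha-1}$. We first find $C_0,C_1\ge0$ and a positive measure $\nu$ on $I$ of mass $m$, with $C_0+C_1/2+m\le2$, such that

$$
C_0+C_1u+m\,h(u)+\int|u-\rho|^\alpha\,\nu(d\rho)=\frac1{1-u}\qquad\text{for all }u\in I. \tag{1}
$$

Let $\omega(dy)=\pi^{-1}\cos(\pi\varepsilon/2)(1-y^2)^{(\varepsilon-1)/2}dy$ on $(-1,1)$. A classical identity of Pólya and Szegő [20] states that $\int|x-y|^{-\varepsilon}\omega(dy)=1$ for $|x|<1$. For $|z|<1$, substitute $(x-z)/(1-zx)$ for $x$ and $(y-z)/(1-zy)$ for $y$. This gives

$$
(1-zx)^{-\varepsilon}=\int|x-y|^{-\varepsilon}\,\frac{(1-z^2)^{(1-\varepsilon)/2}}{1-zy}\,\omega(dy).
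$$

Compare coefficients of $z^j$ for $j\ge1$. On the left we get $x^j$ times a number that is at least $\varepsilon/j$. On the right, the coefficients of $(1-z^2)^{(1-\varepsilon)/2}$ have absolute sum 2. Hence

$$
x^j=\int|x-y|^{-\varepsilon}q_j(y)\,\omega(dy)\qquad\text{with }|q_j|\le2j/\varepsilon .
$$

Now let $f(u)=\sum_jf_j(u-\frac14)^j$ be analytic near $\frac14$, with $f_0>0$. For small $\delta$, the function $f_0+\sum_{j\ge1}f_j\delta^jq_j$ lies between $0$ and $2f_0$. Use it as a density against $\omega$ and rescale $(-1,1)$ to $I$. We obtain a positive measure $\nu_f$, of mass $O(\delta^\varepsilon)$, with

$$
\alpha(\alpha-1)\int|u-\rho|^{-\varepsilon}\,\nu_f(d\rho)=f(u)\qquad\text{in the interior of }I .
$$

Apply this to the two positive functions

$$
\Big(\frac1{1-u}\Big)''\qquad\text{and}\qquad-h''(u)=(\alpha-1)\left[\varepsilon(1-u)^{-1-\varepsilon}+\alpha(1-u)^{-\varepsilon}\right],
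$$

obtaining measures $\nu_1,\nu_2$ of masses $m_1,m_2$. Put $m=m_1/(1-m_2)$ and $\nu=\nu_1+m\nu_2$, which has mass $m$.

The function $A(u)=\frac1{1-u}-mh(u)-\int|u-\rho|^\alpha\nu(d\rho)$ has an absolutely continuous derivative, by Tonelli's theorem, and $A''=0$ inside $I$. So $A(u)=C_0+C_1u$ on $I$. As $\delta\to0$ we have $m\to0$, $A(\frac14)\to\frac43$ and $A'(\frac14)\to\frac{16}9$. Thus $(C_0,C_1)\to(\frac89,\frac{16}9)$, and a sufficiently small $\delta$ gives (1).

Next, let $J_l(a)=\sum_{q\ne a_l^*}\phi(a)_{l,q}$, the indicator that $a_l\ne a^*_l$. Let $\bar J=\frac1n\sum_lJ_l=1-u$, where $u=u(a,a^*)$. For independent uniform $l,l'\in[n]$,

$$
\begin{aligned}
\mathbb E|J_l|^\alpha&=1-u,\\
\mathbb E|J_l-J_{l'}|^\alpha&=2u(1-u),\\
\mathbb E|\bar J-(1-\rho)J_l|^\alpha&=(1-u)\left(|u-\rho|^\alpha+h(u)\right).
\end{aligned}
$$

Each of these three random linear forms in $\phi(a)$ vanishes at $a^*$ and has coefficients in $[-1,1]$. Let $\mathsf Q$ be the mixture of the laws of their coefficient vectors, with weights $C_0$, $C_1/2$ and $\nu(d\rho)$. By (1), $\int|\langle\phi(a),\mathbf p\rangle|^\alpha\mathsf Q(d\mathbf p)=1$ whenever $u\in I$. The stable vector $\boldsymbol\theta$ defined by $\mathsf Q$ therefore satisfies claims 1 and 2.

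Finally, $\min\{1,z^2\}\le7\int_0^1(1-\cos sz)\,ds$ for all real $z$, and $\mathsf Q$ has mass at most 2. So each coordinate satisfies $\mathbb E\min\{1,\theta_i^2/r^2\}\le14\int_0^1(s/r)^\alpha ds\le7r^{-\alpha}$. Summing over coordinates proves claim 3. ∎

### Step 2: Restricting the Learner to One Evaluation

We group attributes into $b$ disjoint blocks. Any remaining attributes will be identically zero and are ignored. Let $\sigma_j(\mathbf w)$ be the sum of the entries of $\mathbf w$ in block $j$.

**Definition 1.** Let $\Lambda\ge\max\{4n,d,6\}$. An *$(n,\Lambda)$-lock* consists of $b$ blocks, a set $V\subseteq[4]^n$ with $|V|\ge4^ne^{-\delta^2n}$, and matrices $\mathbf L,\mathbf M$, each with at most $\Lambda$ rows and operator norm at most $\Lambda$, such that the following hold.

- **(L1)** For each $a\in V$ there is a 0/1 vector $\mathbf w_a$ with $b$ ones such that $\mathbf L\mathbf w_a=\phi(a)$ and $\mathbf M\mathbf w_a=0$.
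- **(L2)** If a list of at most $b+b_0$ attributes misses some block, then $\|\mathbf L\mathbf w\|_1\le\Lambda\|\mathbf M\mathbf w\|_\infty$ for all $\mathbf w$ supported on the list.
- **(L3)** If such a list meets every block, then $\|\mathbf L\mathbf w-\sigma_j(\mathbf w)\phi(a)\|_1\le\Lambda\|\mathbf M\mathbf w\|_\infty$ for all $j$ and all $\mathbf w$ supported on it. Here the *decoded point* $a\in[4]^n$ depends only on the first listed attribute of each block.

**Lemma 2.** *In case (a) of Theorem 1, and in case (b) when $b$ exceeds an absolute constant, there is an $(n,\Lambda)$-lock with $e^{\delta^2n}\ge N_1$ and $\Lambda\le d^{O(1)}$, where the exponent is absolute.*

The proof is in Appendix B. For smaller $b$ in case (b), we may choose $c$ so that $cN_1\le1$, and the theorem is trivial.

### Step 3: Constructing Hard Instances

Fix a lock. Set $r=B/(2\Lambda^4)$, $\lambda=\Lambda r$, $\gamma=10^{-5}$ and

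$$
T_0=\left\lfloor\min\{T,\ \gamma r^\alpha/n,\ \gamma e^{\delta^2n}\}\right\rfloor .
$$

We show that the expected loss in each of the first $T_0$ rounds is at least $1/4$. This suffices, since $\gamma r^\alpha/n\ge(B/d^C)^\alpha$ for a suitable absolute $C$, and we may take $c\le\gamma$. If $T_0=0$, the trivial bound of Section 2 applies. So assume $T_0\ge1$, which implies $r\ge1$.

Draw $a^*$ uniformly from $V$. Let $\mathbf e$ be the indicator of $\{1\}\times[4]$, so that $\langle\mathbf e,\phi(a)\rangle=1$ for all $a$. In each round, independently draw a uniform sign $y_t$, a vector $\boldsymbol\theta_t$ from Lemma 1 and a standard Gaussian vector $\mathbf g_t$. Put

$$
\mathbf z_t=y_t\mathbf e+\boldsymbol\theta_t,\qquad\mathbf x_t=\mathbf L^\top\mathbf z_t+\lambda\mathbf M^\top\mathbf g_t. \tag{2}
$$

By (L1) and Lemma 1, $\langle\mathbf w_{a^*},\mathbf x_t\rangle=y_t$. Take $U=\Lambda$ and $X=2\Lambda^3r$, so that $UX=B$. Replace $(\mathbf x_t,y_t)$ by $(\mathbf 0,0)$ whenever $\|\mathbf x_t\|_2>X$. For each $a^*$, the result is a noiseless distribution with $\mathbf w^*=\mathbf w_{a^*}$.

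### Step 4: Removing the Dependence on the Hidden Point

A *transcript* consists of the learner's random seed and everything it observes in rounds $1,\dots,T_0$. Call the interaction of Step 3 Game 0. We change it three times and bound the total variation distance (TV) between consecutive transcript laws.

**Game 1** uses (2) without the replacement. If $\|\boldsymbol\theta_t\|_\infty\le r$ and $\|\mathbf g_t\|_2\le\Lambda$, then $\|\mathbf x_t\|_2\le2\Lambda^{3/2}r+\Lambda^3r\le X$. The first condition fails with probability at most $28nr^{-\alpha}$. The second fails with probability at most $2^{\Lambda/2}e^{-\Lambda^2/4}\le e^{-\Lambda}$. So Games 0 and 1 are within TV distance $29\gamma$.

**Game 2** answers a request for attribute $i$ with $\lambda(\mathbf M^\top\mathbf g_t)_i$, with one exception. Suppose a request makes the current round's list meet every block for the first time. Let $j_t$ be its block and $a_t$ the decoded point. Then $\langle\phi(a_t),\mathbf z_t\rangle$ is added to this answer and to the round's later answers in block $j_t$. This rule uses only requests already made.

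Condition on the seed, on $a^*$ and on all $(y_t,\boldsymbol\theta_t)$. In Games 1 and 2, each answer is $\langle\lambda\mathbf M\mathbf e_i,\mathbf g_t\rangle$ plus an offset, which we call $o_i$ and $o_i'$ respectively. For $\mathbf w$ supported on the round's final list, (L2) and (L3) give

$$
\Big|\sum_iw_i(o_i-o_i')\Big|\le\Lambda\|\mathbf z_t\|_\infty\|\mathbf M\mathbf w\|_2 .
$$

This linear functional thus factors through $\mathbf M\mathbf w$. So there is $\mathbf v$ with $\|\mathbf v\|_2\le\|\mathbf z_t\|_\infty/r$ and $o_i-o_i'=\langle\lambda\mathbf M\mathbf e_i,\mathbf v\rangle$ for every $i$ on the list.

By Lemma 3 in Appendix A and the chain rule, the conditional KL divergence is at most $\sum_t\|\mathbf z_t\|_\infty^2/(2r^2)$. By Pinsker's inequality and $\mathrm{TV}\le1$, the squared conditional TV is at most

$$
\sum_{t\le T_0}\left(r^{-2}+\min\{1,\|\boldsymbol\theta_t\|_\infty^2/r^2\}\right).
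$$

Averaging with Jensen's inequality and Lemma 1 shows that Games 1 and 2 are within $\sqrt{29nT_0r^{-\alpha}}\le\sqrt{29\gamma}$.

**Game 3** replaces $\langle\phi(a_t),\mathbf z_t\rangle=y_t+\langle\phi(a_t),\boldsymbol\theta_t\rangle$ by $y_t+\zeta_t$, with independent $\zeta_t\sim S_\alpha$. In Game 2, $a_t$ is fixed before $\boldsymbol\theta_t$ is used. By Lemma 1, the two games can be coupled to agree until some $a_t$ has $|u(a_t,a^*)-\frac14|>\delta$.

In Game 3 the points $a_t$ are independent of $a^*$. Hoeffding's inequality on $[4]^n$ therefore bounds the probability of this event by

$$
T_0\cdot2e^{-2\delta^2n}\cdot4^n/|V|\le2\gamma .
$$

In Game 3, $\hat y_t$ depends only on $y_t+\zeta_t$ and on variables independent of $(y_t,\zeta_t)$. The density $p$ of $S_\alpha$ is symmetric and unimodal, with $p(0)=\Gamma(1+1/\alpha)/\pi\le1/\pi$. Hence

$$
\mathbb E(\hat y_t-y_t)^2\ge\int\min\{p(s-1),p(s+1)\}\,ds=\mathbb P[|\zeta_t|\ge1]\ge1-\frac2\pi .
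$$

Games 0 and 3 are within $31\gamma+\sqrt{29\gamma}<0.025$, and each loss lies in $[0,4]$. So the expected loss per round in Game 0 is at least $1-2/\pi-0.1>1/4$. Some value of $a^*$ attains at least the average total loss, which proves Theorem 1. ∎

## 4 A Nearly Tight Lower Bound for Unrestricted Norms

When $B$ may be arbitrarily large, we can recover the full number of supports.

**Theorem 2.** *Let $N_2=N/\prod_{j=1}^{b_0}(bd^j)$. There is $B_0=B_0(d,b,b_0)$ such that for all $B\ge B_0$, every algorithm has expected regret at least $\frac18\min\{T,N_2/8\}$ on i.i.d. samples from some noiseless distribution.*

Thus $N_2=N$ for $b_0=0$ and $N_2=N/(bd)$ for $b_0=1$.

For comparison, consider trying the supports one at a time. Predict with any weight vector that fits all examples read on the current support, clipped to $[-1,1]$, and move on when none exists. Each mistake enlarges the span of the stored examples in $\mathbb R^{b+1}$. On noiseless data the total loss is therefore at most $4(b+1)N$. Theorem 2 shows that for $b_0=0$ this is optimal up to a factor $O(b)$.

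*Proof.* Let $k=b+b_0$, and let $\mathbf A$ be the $k\times d$ matrix with entries $i^j$ for $0\le j<k$ and $i\in[d]$. For a $b$-set $S$, let $\mathbf w_S$ have entries $1/\prod_{i'\in S\setminus\{i\}}(i-i')$ on $S$ and zero elsewhere.

By the standard formula for divided differences, entry $j$ of $\mathbf A\mathbf w_S$ is 0 for $j<b-1$. Otherwise it is the complete homogeneous symmetric polynomial of degree $j-b+1$ in the elements of $S$. So $\mathbf A\mathbf w_S$ is nonzero and is determined by the integers $\sum_{i\in S}i^j\in[bd^j]$ for $1\le j\le b_0$. Hence some family $\mathcal F$ of at least $N_2$ sets shares one value $\mathbf h=\mathbf A\mathbf w_S$.

Let $\mathbf M$ be $\mathbf A$ followed by projection onto $\mathbf h^\perp$. Any $k$ columns of $\mathbf A$ are independent. So the vectors in $\ker\mathbf M$ supported on any $k$ attributes form a space of dimension at most one.

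Draw $S^*$ uniformly from $\mathcal F$, and let $\mathbf P$ project onto $\mathbf w_{S^*}^\perp$. Let $\ln s_t$ be uniform on $[\ell,2\ell]$. With independent uniform signs $y_t$ and standard Gaussian vectors $\mathbf g_t,\mathbf g'_t$, put

$$
\mathbf z_t=y_t\,\mathbf w_{S^*}/\|\mathbf w_{S^*}\|_2^2+s_t\mathbf P\mathbf g_t',\qquad\mathbf x_t=\mathbf z_t+\lambda\mathbf M^\top\mathbf g_t .
$$

Then $\langle\mathbf w_{S^*},\mathbf x_t\rangle=y_t$. We repeat Step 4 with $T_0=\lfloor\min\{T,N_2/8\}\rfloor$, again assuming $T_0\ge1$.

In Game 2, all offsets are zero except at the first request $i$ after which the list supports a nonzero $\mathbf w\in\ker\mathbf M$. Normalize so that $w_i=1$, and use offset $\langle\mathbf w,\mathbf z_t\rangle$ there. The difference between the offsets of Games 1 and 2 is orthogonal to every kernel vector on the final list. It therefore equals $\mathbf M^\top\mathbf v$ on that list, for some $\mathbf v$. There are finitely many lists, so $\|\mathbf v\|_2=O(\|\mathbf z_t\|_2)$ uniformly. By Lemma 3 and dominated convergence, the TV between the two games tends to 0 as $\lambda\to\infty$.

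In Game 3, this offset is replaced by $s_t$ times an independent sign. If $\mathbf w$ is not parallel to $\mathbf w_{S^*}$, then given $y_t$ we have $\langle\mathbf w,\mathbf z_t\rangle=\beta_0+\beta_1s_t$. Here $\beta_0$ is constant and $\beta_1$ is a nondegenerate centered Gaussian.

For fixed $\beta_1\neq0$, the variables $\beta_0+\beta_1s_t$ and $\mathrm{sign}(\beta_1)s_t$ have densities $1/(\ell|x-\beta_0|)$ and $1/(\ell|x|)$. Their supports agree up to mass $O(1/\ell)$, so their TV distance tends to 0 as $\ell\to\infty$. This survives averaging over $\beta_1$, uniformly over the finitely many choices of $(\mathbf w,S^*,y_t)$.

Game 3 is independent of $S^*$, so a vector parallel to $\mathbf w_{S^*}$ occurs with probability at most $T_0/|\mathcal F|\le1/8$. Its predictions are independent of the current label and have expected loss at least 1.

Choose $\ell$, then $\lambda$, then the truncation level $X$, so that the remaining TV errors total at most $1/16$ over $N$ rounds. Take $U=\max_S\|\mathbf w_S\|_2$ and $B_0=UX$. The expected loss in each of the first $T_0$ rounds is at least $1-4(\frac18+\frac1{16})=\frac14$. ∎

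## 5 A Better Algorithm for $(d,b,b_0)$-OSLR with Large Norms

We now match the exponent of $B$ in Theorem 1, using no additional attributes.

Let $\psi(\mathbf w)=(\mathbf w,\mathbf w\mathbf w^\top)$ and let $\mathcal K$ be the convex hull of $\psi(\mathcal W_b)$. Identify its affine hull with $\mathbb R^D$, where $D\le2d^2$. The square loss is affine in $\psi(\mathbf w)$ and takes values in $[0,G]$, where $G=(B+1)^2$. Let $\Phi$ be a self-concordant barrier for $\mathcal K$ with parameter $\vartheta=O(D)$, which exists by [19].

We run the bandit algorithm of Abernethy, Hazan and Rakhlin [1] on $\mathcal K$. The only change is that predictions are clipped while updates use the unclipped loss. The loss saved by clipping then pays for the variance caused by large losses.

**Algorithm 1.** For $t=1,\dots,T$:

1. Compute $\mathbf q_t=\arg\min_{\mathbf q}\ \eta\sum_{\tau<t}\langle\mathbf f_\tau,\mathbf q\rangle+\Phi(\mathbf q)$ and $\mathbf A_t=(\nabla^2\Phi(\mathbf q_t))^{-1/2}$.
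2. Draw a uniform unit vector $\mathbf u_t\in\mathbb R^D$.
3. Draw $\mathbf w_t\in\mathcal W_b$ from a distribution under which $\psi(\mathbf w_t)$ has mean $\mathbf q_t+\mathbf A_t\mathbf u_t$.
4. Read the support of $\mathbf w_t$ and predict $\langle\mathbf w_t,\mathbf x_t\rangle$, clipped to $[-1,1]$.
5. Set $c_t=(\langle\mathbf w_t,\mathbf x_t\rangle-y_t)^2$ and $\mathbf f_t=Dc_t\mathbf A_t^{-1}\mathbf u_t$.

**Theorem 3.** *Let $\eta=\min\{1/(4D^2G),\sqrt{\vartheta\ln(GT)/(D^2T)}\}$. For every sequence of examples and every $\mathbf w\in\mathcal W_b$, Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Reg}(\mathbf w)]=O\left(d^3\sqrt{T\ln(2BT)}+d^6B^2\ln(2BT)\right).
$$

In the bounds of [7], a power of $B$ multiplies $\sqrt T$. Here $B^2$ is additive, at the price of larger powers of $d$ than in their bound for $b_0\ge2$.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(i) If $B^2\le cN_1$, then for every $T$,*

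$$
\frac{\min\{T,\sqrt T+B^2\}}{d^{O(1)}B^\varepsilon}\ \le\ R_T^*\ \le\ d^{O(1)}\ln(2BT)\,\min\{T,\sqrt T+B^2\}.
$$

*(ii) Let $T^*$ be the least $T$ with $R^*_T\le T/10$. In case (a) with $b_0\le1$, for every $B$,*

$$
\min\{(B/d^C)^{2-\varepsilon},\ cN^{c/2}\}\ \le\ T^*\ \le\ d^{O(1)}\ln(2B)\,\min\{B^2,N\}.
$$

Both results are proved in Appendix C.

## 6 Discussion

For $b_0\le1$, the number of rounds needed to learn is $\min\{B,N\}^{\Theta(1)}$, up to factors $\mathrm{poly}(d)\ln(2B)$. A norm bound is therefore essential for learning in polynomially many rounds, even with unlimited computation.

Our results leave two questions open. First, we have not optimized the powers of $d$ or the exponent $c$, and Theorem 1 says nothing when $B\le d^C$. Second, a learner with $b_0\ge b$ can evaluate two candidates on the same instance, and Lemma 1 does not control their joint law. We do not know whether regret $\mathrm{poly}(d,\ln B)\sqrt T$ becomes possible when $b\le b_0=O(b\ln d)$.

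## Appendix

### A. Technical Lemma

**Lemma 3.** *Let $\mathbf g$ be a standard Gaussian vector. Consider finitely many queries $(\mathbf r_i,o_i,o_i')$, each a function of the earlier answers. The answers are $\langle\mathbf r_i,\mathbf g\rangle+o_i$ in one experiment and $\langle\mathbf r_i,\mathbf g\rangle+o_i'$ in another. Suppose that along every answer sequence there is $\mathbf v$ with $\|\mathbf v\|_2\le\rho$ and $o_i-o_i'=\langle\mathbf r_i,\mathbf v\rangle$ for all $i$. Then the KL divergence between the two laws of the answers is at most $\rho^2/2$.*

*Proof.* Write $\mathbf r_i=\sum_{j<i}\beta_j\mathbf r_j+\mathbf r_i^\perp$, with $\mathbf r_i^\perp$ orthogonal to the earlier queries. Given the earlier answers $\xi_j$, answer $i$ is Gaussian with variance $\|\mathbf r_i^\perp\|_2^2$ in both experiments. Its mean is $o_i+\sum_j\beta_j(\xi_j-o_j)$ in the first, and the same expression with primes in the second.

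The two means differ by $\langle\mathbf r_i^\perp,\mathbf v\rangle$. So the conditional divergence is $\langle\mathbf r_i^\perp,\mathbf v\rangle^2/(2\|\mathbf r_i^\perp\|_2^2)$, or zero if $\mathbf r_i^\perp=0$. By Bessel's inequality, these terms sum to at most $\rho^2/2$ along every sequence. The chain rule completes the proof. ∎

### B. Proof of Lemma 2

Given a list, call a block *light* if it contains at most one listed attribute. At most $(b+b_0)/2$ blocks are not light. If the list meets every block, at most $b_0$ are not light. Below, $\mathbf w$ is supported on the list and $\eta=\|\mathbf M\mathbf w\|_\infty$.

#### B.1 Case (a)

*The set $V$.* We use the following result [5, Proposition 6 and the case $p=1$ of Theorem 1]. For small $\kappa>0$ and large $n$, there is a 0/1 matrix $\mathbf H$ with $4n$ columns, $R=O(\kappa\ln(1/\kappa)n)$ rows and $\Delta=O(\ln(1/\kappa))$ ones per column, such that

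$$
\|\mathbf H\mathbf v\|_1\ge\tfrac\Delta2\|\mathbf v\|_1\qquad\text{whenever }\|\mathbf v\|_0\le4\kappa n. \tag{3}
$$

The vector $\mathbf H\phi(a)$ has nonnegative integer entries summing to $\Delta n$. So it takes at most $\binom{\Delta n+R}R=e^{O(\kappa\ln^2(1/\kappa))n}$ values. Fix $\kappa=\kappa(\delta)$ so that this is at most $e^{\delta^2n}$ and $R\le n$. Let $\mathbf h$ be the most frequent value, and put $V=\{a:\mathbf H\phi(a)=\mathbf h\}$.

*The blocks.* Set

$$
p=\lceil8/\kappa\rceil(b_0+1),\qquad m=\lfloor b/p\rfloor,\qquad s=\lfloor\log_4(d/b)\rfloor,\qquad n=sm .
$$

For small enough $c$, we have $m\ge3$ and $s\ge8/\kappa$, and $n$ is large enough for (3). Since $\ln N\le b\ln(ed/b)$, we also have $e^{\delta^2n}\ge N^{c/(b_0+1)}$.

Take $p$ independent uniform partitions of $[n]$ into $m$ labeled parts of size $s$. Call the parts $\Gamma_1,\dots,\Gamma_{pm}$. Fix a set of more than $\kappa n$ positions. Fix also at least $pm/4$ part labels, comprising a fraction $f_i$ of partition $i$. These parts all miss the set with probability at most $\prod_i(1-f_i)^{\kappa n}\le e^{-\kappa np/4}$.

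There are at most $2^{n+pm}$ such choices, and $n+pm\le\kappa np/4$. By a union bound, we can fix partitions in which **any $pm/4$ parts cover all but $\kappa n$ positions**. Put $\Gamma_j=\emptyset$ for $pm<j\le b$. Block $j$ has one attribute $(j,\tau)$ for each $\tau\in[4]^{\Gamma_j}$. This uses at most $b4^s\le d$ attributes.

*The matrices.* For $l\in\Gamma_j$, let $\mu_l^j=\sum_\tau w_{j,\tau}\mathbf e_{\tau_l}\in\mathbb R^4$. Let $\mu_l$ be $\mu^j_l$ for the part $j$ of the first partition that contains $l$. Define $\mathbf L\mathbf w=\mu=(\mu_l)_{l\in[n]}$. Let $\mathbf M\mathbf w$ list all the quantities

$$
\sigma_j-\sigma_1,\qquad\mu_l^j-\mu_l,\qquad\mathbf H\mu-\sigma_1\mathbf h .
$$

The size conditions hold with $\Lambda=100d^2$. Property (L1) holds when $\mathbf w_a$ selects $(j,a|_{\Gamma_j})$ in each block $j$.

*Properties (L2) and (L3).* Let $j$ be a light block with listed attribute $(j,\tau)$, where $\tau$ is arbitrary if the block is missed. Then $\mu^j_l=\sigma_j\mathbf e_{\tau_l}$, so

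$$
\|\mu_l-\sigma_1\mathbf e_{\tau_l}\|_\infty\le2\eta\qquad\text{for }l\in\Gamma_j. \tag{4}
$$

We claim that $|\sigma_1|\le4\eta$ implies $\|\mu\|_1\le82n\eta$. Since $(b+b_0)/2\le3pm/4$, at least $pm/4$ of the first $pm$ blocks are light. Write $\mu=\mu'+\mu''$, where $\mu''$ is the restriction to the positions they cover. By (4), $\|\mu''\|_1\le24n\eta$. The vector $\mu'$ is $4\kappa n$-sparse, so (3) gives

$$
\tfrac\Delta2\|\mu'\|_1\le\|\mathbf H\mu\|_1+\Delta\|\mu''\|_1\le R\eta+4\Delta n\eta+24\Delta n\eta .
$$

Thus $\|\mu'\|_1\le58n\eta$, which proves the claim. If a block is missed, then $|\sigma_1|\le\eta$, and (L2) follows.

Now suppose every block is met. Define $a_l$ by a plurality vote, with a fixed tie rule, among the first listed attributes of the $p$ blocks containing $l$.

If two light blocks disagree at some position, then (4) gives $|\sigma_1|\le4\eta$. Hence $\|\mu-\sigma_j\phi(a)\|_1\le87n\eta$. Otherwise the light blocks agree at every position, and they win each vote because $p>2b_0$. Then (4) gives $\|\mu-\sigma_j\phi(a)\|_1\le12n\eta$. This proves (L3).

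#### B.2 Case (b)

Let $n=\lfloor c'\sqrt b\rfloor\ge1$ for a small absolute constant $c'$, and let $V=[4]^n$. We claim there are $\mathbf u_j,\mathbf v_j\in[24]^{4n}$, for $j\in[b]$, such that for every real matrix $\mathbf A$,

$$
\max_{i,i'}|A_{ii'}|\le\max_{j\in J}|\mathbf u_j^\top\mathbf A\mathbf v_j|\qquad\text{whenever }|J|\ge b/3. \tag{5}
$$

Normalize so that the largest entry has $|A_{ii'}|=1$, and draw $\mathbf u,\mathbf v$ uniformly. At most two values of $v_{i'}$ give $|(\mathbf A\mathbf v)_i|<1$. Otherwise, at most two values of $u_i$ give $|\mathbf u^\top\mathbf A\mathbf v|<1$. So the latter event has probability at most $1/6$.

These events are intersections of two halfspaces in the variable $\mathbf u\mathbf v^\top$, so their VC dimension is $O(n^2)$. By uniform convergence [23], for small $c'$ some sample of size $b$ gives every such event frequency below $1/3$. This proves (5).

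Block $j$ has one attribute for each $(\tau,\tau')\in[24n]^2$, which uses at most $b^2\le d$ attributes. Let $\mathbf w_a$ select $(\langle\mathbf u_j,\phi(a)\rangle,\langle\mathbf v_j,\phi(a)\rangle)$ in block $j$.

Let $\mathcal E$ be the space of triples $(\sigma,\mu,\Sigma)$ with $\mathrm{diag}\,\Sigma=\mu$ and $\sum_q\mu_{l,q}=\sigma$ for all $l$. Define

$$
\mathbf F\mathbf w=\Big(\sum_{\tau,\tau'}w_{j,\tau,\tau'}(1,\tau,\tau',\tau\tau')\Big)_{j},\qquad
\mathbf G(\sigma,\mu,\Sigma)=\big(\sigma,\ \mathbf u_j^\top\mu,\ \mathbf v_j^\top\mu,\ \mathbf u_j^\top\Sigma\mathbf v_j\big)_j .
$$

By (5), $\mathbf G$ does not decrease the maximum norm on $\mathcal E$. So its pseudoinverse $\mathbf G^+$ has norm $d^{O(1)}$. Put

$$
(\sigma,\mu,\Sigma)=\mathbf G^+\mathbf F\mathbf w,\qquad\mathbf L\mathbf w=\mu,\qquad\mathbf M=(\mathbf I-\mathbf G\mathbf G^+)\mathbf F .
$$

Property (L1) holds because $\mathbf F\mathbf w_a=\mathbf G(1,\phi(a),\phi(a)\phi(a)^\top)$.

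Write $\approx$ for equality up to $d^{O(1)}\eta$. Every block has $|\sigma_j-\sigma|\le\eta$. A light block with listed attribute $(\tau,\tau')$, arbitrary if the block is missed, also has

$$
(\mathbf u_j^\top\mu,\ \mathbf v_j^\top\mu,\ \mathbf u_j^\top\Sigma\mathbf v_j)\approx\sigma\,(\tau,\tau',\tau\tau'). \tag{6}
$$

At least $b/3$ blocks are light, so (5) gives $\|\mu\|_\infty\le d^{O(1)}(|\sigma|+\eta)$. Let $C'$ be a sufficiently large absolute constant. If $|\sigma|\le d^{C'}\eta$, the required inequalities follow for any $a$. This includes every list that misses a block.

Otherwise, rescale so that $\sigma=1$ and $\eta<d^{-C'}$. By (6), $\mathbf u_j^\top(\Sigma-\mu\mu^\top)\mathbf v_j\approx0$ on light blocks. By (5), $\mu_i-\mu_i^2\approx0$ for all $i$. Since $\sum_q\mu_{l,q}=1$, it follows that $\mu\approx\phi(a)$ for some $a$.

By (6) and integrality, $\mathbf w_a$ selects the listed attribute in every light block, and there are at least $2b/3$ of these. At most one point can match the first listed attributes in $2b/3$ blocks. Indeed, two such points $a,a'$ would agree in $b/3$ blocks, and (5) applied to $\phi(a)\phi(a)^\top-\phi(a')\phi(a')^\top$ would force $a=a'$. Decode to this unique point when it exists, and to a fixed point otherwise. Then (L3) holds. ∎

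### C. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We use three standard facts about a $\vartheta$-self-concordant barrier [1, 19].

1. $\mathbf q_t+\mathbf A_t\mathbf u\in\mathcal K$ for every unit vector $\mathbf u$, so the algorithm is well defined.
2. $\Phi((1-\tau)\mathbf q+\tau\mathbf q_1)-\Phi(\mathbf q_1)\le\vartheta\ln(1/\tau)$ for $\mathbf q\in\mathcal K$ and $\tau\in(0,1]$.
3. If $\eta\|\mathbf A_t\mathbf f_t\|_2\le1/4$ for all $t$, then for every interior point $\mathbf q$,
$$
\sum_t\langle\mathbf f_t,\mathbf q_t-\mathbf q\rangle\le\frac{\Phi(\mathbf q)-\Phi(\mathbf q_1)}\eta+2\eta\sum_t\|\mathbf A_t\mathbf f_t\|_2^2 .
$$

Let $\ell_t:\mathcal K\to[0,G]$ be the affine extension of the loss in round $t$. Given the past, $\mathbb Ec_t=\ell_t(\mathbf q_t)$ and $\mathbb E\mathbf f_t=\nabla\ell_t$. Also $\|\mathbf A_t\mathbf f_t\|_2=Dc_t\le1/(4\eta)$. Take $\mathbf q=(1-\tau)\psi(\mathbf w)+\tau\mathbf q_1$ with $\tau=1/(GT)$. Then

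$$
\mathbb E\sum_tc_t-\sum_t\ell_t(\psi(\mathbf w))\le1+\frac{\vartheta\ln(GT)}\eta+2\eta D^2\,\mathbb E\sum_tc_t^2 .
$$

The loss actually suffered is $\bar c_t\le\min\{c_t,4\}$. If $c_t>8$, then $2\eta D^2c_t^2\le c_t/2\le c_t-\bar c_t$. If $c_t\le8$, then $2\eta D^2c_t^2\le128\eta D^2$. In both cases $\bar c_t-c_t+2\eta D^2c_t^2\le128\eta D^2$. Therefore

$$
\mathbb E[\mathrm{Reg}(\mathbf w)]\le1+\frac{\vartheta\ln(GT)}\eta+128\eta D^2T,
$$

and substituting $\eta$ proves the theorem. ∎

*Proof of Corollary 1.* (i) The upper bound follows from Theorem 3 and from $R^*_T\le T$, obtained by predicting zero. For the lower bound, Theorem 1 supplies the term $\min\{T,B^2\}$. It remains to show $R_T^*=\Omega(\sqrt T/b^2)$ for arbitrary predictors and every $B\ge1$.

Let $\mathbf x_t=\xi_t\mathbf e_{i_t}$, with $\xi_t$ a uniform sign and $i_t$ uniform on $[b+1]$. Let $y_t\in\{\pm1\}$ have conditional mean $\beta_{i_t}\xi_t$. Here $\beta_i=\beta=1/(2\sqrt b)$, except that $\beta_{i^*}=\beta(1-\frac1{2\sqrt T})$ for a uniform $i^*\in\{1,2\}$.

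As long as the learner sees only zeros, its requests before predicting omit some $o_t\in[b+1]$ determined by the past and its seed. Its expected loss is thus at least $1-\frac1{b+1}\sum_{i\ne o_t}\beta_i^2$. The competitor with weights $\beta_i$ for $i\ne i^*$ attains this expression with $i^*$ in place of $o_t$.

Each round with $o_t\ne i^*$ therefore costs at least $\beta^2/(2(b+1)\sqrt T)$. The two laws of the entire sample have KL divergence at most $1/12$. By Pinsker's inequality, $\mathbb P[o_t\ne i^*]\ge1/3$, and the claim follows.

(ii) The lower bound is Theorem 1, and the upper bound involving $B^2$ follows from Theorem 3.

For the bound involving $N$, take a $U/(BT)$-net of the radius-$U$ ball on each support, and clip all predictions. This gives at most $N(3BT)^b$ experts, with total approximation error $O(1)$. Reading a support reveals the loss of every expert on it.

Run exponential weights, dividing each observed loss by the probability of reading its support, as in [3, 18]. The expected second-moment term is at most $16N$ per round, so the regret is $O(\sqrt{NTb\ln(3dBT)})$. This is at most $T/10$ for some $T\le d^{O(1)}N\ln(2B)$. ∎
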